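\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CK}{C^{[K]}}

\title{The Approximation Threshold of Collective Inference\\ with Symmetric Clique Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective graphical models label many small Markov random fields (MRFs) jointly, using symmetric clique potentials to reward agreement among properties of their labelings. Gupta, Sarawagi and Diwan gave approximation algorithms for a single clique and combined them by message passing, with no guarantee for the joint objective. We determine how well that objective can be approximated.

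Our main result covers every continuous, convex, associative potential $C$. Suppose each MRF takes part in at most $K$ cliques. We round a linear program on the cluster graph so as to keep the entire MRF score and an explicit discounted version $\CK$ of each clique score. Improving on $\CK$ at any histogram is NP-hard. For properties with bounded ranges, the best possible ratio is therefore $\frac1{2K-1}$ for Potts potentials and $\frac1K$ for makespan potentials. For $K\ge2$, a sum-like or max-like potential admits a constant ratio exactly when its defining function is doubling. When ranges may grow with the input, the Potts threshold becomes $\frac1{2K}$.

Our second result concerns single labels shared by arbitrarily many cliques. Under the Unique Games Conjecture we find the threshold for every non-negative combination of higher-order agreement potentials. For order $r$ it is $\frac12+\frac1{2\sqrt r}$. The proof rests on a sharp inequality for correlated sampling among $r$ parties.
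\end{abstract}

\section{Introduction}

In information extraction, a sentence or record is usually modeled by a chain-shaped MRF, whose best labeling is easy to find. Accuracy improves when the chains of a corpus are labeled together, for example by encouraging all occurrences of a word to take one label~\cite{sutton}. Gupta, Sarawagi and Diwan~\cite{gsd} turned this idea into a general framework. A \emph{property} maps the labeling of an instance to a discrete value. All instances that have the property are joined in a clique, and a symmetric potential scores the histogram of their values.

\medskip
\noindent{\bf Example:} Suppose we are segmenting citations collected from many web pages. Citations on the same page tend to place the same field after the title. Citations of the same article tend to report the same year. Each citation then lies in $K=2$ cliques, one for its page and one for its article. The two cliques may ask for values that no single segmentation can supply, so a decision made in one clique affects the rest of the corpus.
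\medskip

The theory of these models has concentrated on one clique at a time. The $\alpha$-pass algorithm~\cite{gds,gsd} is exact for max-like potentials and $\frac{13}{15}$-approximate for Potts potentials. In~\cite{gsd} it computes messages on a cluster graph with one node per instance and one per clique. We are not aware of a guarantee for the labeling that results, or of earlier work determining what any efficient algorithm can achieve for the joint objective.

\subsection*{Contributions}

Our first contribution answers this question for every convex associative potential $C$. For a histogram $h$ define
\begin{equation}\label{eq:discount}
\CK(h)=\sup\ \E\, C\big(h_1U_1^{K-1},\,h_2U_2^{K-1},\ldots\big),
\end{equation}
where the supremum is over all joint distributions in which each $U_v$ is uniform on $[0,1]$. For properties with bounded ranges, we give a polynomial-time algorithm that does as well as any labeling whose cliques are scored by $\CK$ in place of $C$, up to an arbitrarily small error. The MRF scores are arbitrary and are not discounted. We then show that beating $\CK(h)$ is NP-hard, for every $C$ and every $h$. Table~\ref{tab:pot} lists the resulting ratios. We also find the threshold for power potentials when ranges are unbounded, as happens for properties that return tokens.

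Several ingredients are borrowed. Linear relaxations with high-order factors appear in~\cite{werner}. Settling conflicts between independently sampled solutions is the idea of contention resolution~\cite{cvz}. Our hardness proofs adapt Feige's reduction for set cover~\cite{feige} and use the inequalities by which Border described the feasible winning probabilities in an auction~\cite{border}. Function-by-function thresholds were obtained for concave coverage problems in~\cite{bff}.

Our second contribution treats models in which all properties of an instance equal its label, and $K$ is unbounded. These are the associative Markov networks of~\cite{taskar}, with label-independent weights. For pairwise potentials, Langberg, Rabani and Swamy~\cite{lrs} obtained the ratio $0.8535$ from the rounding of Kleinberg and Tardos~\cite{kt}. We show that their approach is optimal for agreement potentials of every order, and for every mixture of orders, assuming the Unique Games Conjecture. The general theorem of~\cite{raghavendra} identifies an optimal relaxation for each fixed label set but does not give its ratio. The results of~\cite{mnrs,evw} concern minimization.

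\subsection*{Outline}

Section~\ref{sec:pot} describes the potentials and Section~\ref{sec:frame} the framework. Section~\ref{sec:main} presents the main algorithm and proves it optimal. Section~\ref{sec:large} covers unbounded ranges, and Section~\ref{sec:overlap} covers shared labels. Section~\ref{sec:concl} lists what remains open.

\section{Symmetric Clique Potentials}\label{sec:pot}

If $n_v$ of the $n$ members of a clique take the value $v$, its \emph{histogram} is $h=(n_v/n)_v$. We define potentials on all finitely supported vectors $h\ge0$ with $\sum_vh_v\le1$.

\begin{definition}
A potential $C\ge0$, not identically zero, is \emph{convex associative} if it is convex, non-decreasing in each coordinate, invariant under permutations of the values, and uniformly continuous in the maximum norm.
\end{definition}

We write $\omega(\delta)=\sup\{|C(h)-C(h')|:\|h-h'\|_\infty\le\delta\}$. We assume that $C$ can be evaluated in polynomial time to any fixed relative precision, and absorb the error into the $\eps$ of our theorems. Put
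\[
\rho_K(C)=\inf_{h:\,C(h)>0}\ \CK(h)/C(h).
\]
The modulus $\omega$ also applies to $\CK$. Padding $h$ with tiny entries therefore shows that the infimum is unchanged if we restrict it to rational histograms.

The {\sc sum} and {\sc max} families of~\cite{gsd} give the main examples, $\sum_vf(h_v)$ and $\max_vf(h_v)$. Here $f$ is continuous, convex and non-decreasing, with $f(0)=0$. For {\sc sum} we subtract the linear part of $f$, which is constant on histograms, so that $f(x)=o(x)$ as $x\to0$. Entries below $x$ then contribute at most $f(x)/x$ in total, which gives uniform continuity.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|c}
\hline
{\bf Name}&{\bf Form}&{\bf Threshold $\rho_K$, $K\ge2$}\\ \hline
Potts&$\sum_vh_v^2$&$1/(2K-1)$\\
Power&$\sum_vh_v^\alpha$, $\alpha>1$&$1/(\alpha(K-1)+1)$\\
Makespan&$\max_vh_v$&$1/K$\\
Square makespan&$\max_vh_v^2$&$1/(2K-1)$\\
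Robust $P^n$~\cite{kohli}&$(\max_vh_v-\theta)_+$, $0<\theta<1$&$0$\\ \hline
\end{tabular}
\caption{Best possible ratios for properties with bounded ranges.}\label{tab:pot}
\end{table}

\begin{claim}\label{cl:rho}
Let $K\ge2$. If $C$ is homogeneous of degree $\alpha$, then $\rho_K(C)=1/(\alpha(K-1)+1)$. For {\sc sum} and {\sc max} potentials,
\[
\rho_K(C)=\inf_{x:\,f(x)>0}\ \frac1{f(x)}\int_0^1f(xu^{K-1})\,du .
\]
This is positive if and only if $f$ is \emph{doubling}, that is, $f(x/2)\ge cf(x)$ for some $c>0$ and all $x\in[0,1]$.
\end{claim}
\begin{proof}
Taking all $U_v$ equal in~\eqref{eq:discount} gives the lower bounds. Vectors with one non-zero entry give the upper bounds. If $f$ is doubling, then $\rho_K\ge c\Pr[U^{K-1}\ge\frac12]>0$. Conversely, suppose $\rho_K>0$, and choose $\theta<1$ with $\Pr[U^{K-1}>\theta]\le\rho_K/2$. Then $\rho_Kf(x)\le f(\theta x)+\frac12\rho_Kf(x)$ for all $x$. Iterating $f(\theta x)\ge\frac12\rho_Kf(x)$ shows that $f$ is doubling.
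\end{proof}

Equal $U_v$ need not attain~\eqref{eq:discount}. For makespan with $K=2$ and $h=(\frac12,\frac12)$ they give $\frac14$, while $U_2=1-U_1$ gives $\frac38$.

\section{The Collective Inference Framework}\label{sec:frame}

There are $N$ instances and a set of properties. Property $p$ has a domain $\cD_p$ of $n_p$ instances, a range of at most $R$ values, and a weight $\lambda_p\ge0$. Each instance lies in at least one and at most $K$ domains, where $K$ is fixed. The total number of properties is unrestricted.

Let $T_i$ be the set of tuples of property values attained by labelings of instance $i$. For $t\in T_i$, let $\phi_i(t)$ be the best MRF score of a labeling that attains $t$. For chains with decomposable properties, the property-aware messages of~\cite[Section 5.1]{gsd} compute this table in polynomial time. Conversely, any table comes from a one-node MRF whose labels are the tuples. We therefore take the tables as input.

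An \emph{assignment} $\vt$ picks $t_i\in T_i$ for every $i$, and gives clique $p$ a histogram $h_p(\vt)$. The task is to maximize
\[
F(\vt)=\Phi(\vt)+\sum_p\lambda_pC(h_p(\vt)),\qquad \Phi(\vt)=\sum_i\phi_i(t_i).
\]
When speaking of ratios we assume $\phi_i\ge0$. Our algorithms are randomized, and their guarantees hold in expectation. We call $\rho$ the \emph{threshold for bounded ranges} if, for every $\eps>0$, the ratio $\rho-\eps$ is achievable in polynomial time for each fixed $R$, while the ratio $\rho+\eps$ is NP-hard for some fixed $R$.

\section{MAP Estimation with Convex Associative Potentials}\label{sec:main}

\subsection{The Priority Rounding Algorithm}

Fix $\eps>0$ and an integer $d$. A \emph{pattern} for $p$ is a vector $g\ge0$ on the range of $p$ with sum at most one and at most $d$ non-zero entries, each a multiple of $1/n_p$. There are polynomially many patterns.

We first discretize~\eqref{eq:discount}. Let $M=\lceil d/\eps\rceil$. Consider joint distributions of variables $I_v$, one for each $v$ in the support of $g$, with each $I_v$ uniform on $\{0,\ldots,M-1\}$. Let $\tilde C(g)$ be the maximum of $\E\,C((g_v(I_v/M)^{K-1})_v)$ over these distributions. It is the value of a linear program of constant size.

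\begin{claim}\label{cl:disc}
$\tilde C(g)\ge\CK(g)-\eps C(g)$.
\end{claim}
\begin{proof}
Given $(U_v)$, put $I_v=\lceil MU_v\rceil\bmod M$. Then $I_v/M\ge U_v$ for all $v$ in the support, except on an event of probability at most $d/M\le\eps$. On that event the loss is at most $C(g)$.
\end{proof}

The \emph{priority distribution} of $g$ draws $(I_v)$ from a maximizer and then draws each $U_v$ uniformly from $[I_v/M,(I_v+1)/M]$. Values outside the support get independent uniform priorities. Thus every $U_v$ is uniform on $[0,1]$.

Our relaxation has a variable $\xi_{it}$ for instance $i$ taking tuple $t$, and a variable $z_{pg}$ for clique $p$ choosing pattern $g$. The variable $z_{pgiv}$ stands for $p$ choosing $g$ and giving the value $v$ to $i\in\cD_p$. All variables are non-negative.
\begin{equation}\label{eq:lp}
\begin{gathered}
\max\ \sum_{i,t}\phi_i(t)\xi_{it}+\sum_{p,g}\lambda_p\tilde C(g)z_{pg}\quad\text{subject to}\\
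\sum_t\xi_{it}=1,\qquad\sum_gz_{pg}=1,\qquad\sum_vz_{pgiv}=z_{pg},\\
\sum_gz_{pgiv}=\sum_{t:\,t_p=v}\xi_{it},\qquad\sum_{i\in\cD_p}z_{pgiv}\ge n_pg_vz_{pg}.
\end{gathered}
\end{equation}

\noindent{\bf Algorithm 1 (priority rounding).}
\begin{enumerate}
\item Solve~\eqref{eq:lp}.
\item Independently for each clique $p$, draw a pattern $g$ with probability $z_{pg}$, and draw $(U_v)$ from the priority distribution of $g$.
\item For each $i\in\cD_p$, draw a value $v$ with probability $z_{pgiv}/z_{pg}$, independently of the priorities. Clique $p$ proposes $v$ to $i$ with priority $U_v$.
\item Each instance $i$ accepts its proposal $(p,v)$ of highest priority, and draws $\hat t_i$ from the distribution $\xi_i$ conditioned on $t_p=v$.
\end{enumerate}

\begin{claim}\label{cl:marg}
The tuple $\hat t_i$ has distribution $\xi_i$.
\end{claim}
\begin{proof}
The value that $p$ proposes to $i$ is distributed as $t_p$ is under $\xi_i$. Given the pattern and this value, its priority is uniform, so the priority is independent of the value. Different cliques act independently. Hence the winning clique is independent of the proposed values. Whichever clique wins, steps 3 and 4 draw one coordinate from its marginal and the others from their conditional distribution.
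\end{proof}

\begin{claim}\label{cl:clique}
$\E\,C(h_p(\hat\vt))\ge\sum_gz_{pg}\tilde C(g)$.
\end{claim}
\begin{proof}
Condition on the pattern $g$ and the priorities $(U_v)$ of $p$. A proposal of $v$ competes with at most $K-1$ independent uniform priorities, so it is accepted with probability at least $U_v^{K-1}$. By the last constraint of~\eqref{eq:lp}, entry $v$ of $h_p(\hat\vt)$ has conditional expectation at least $g_vU_v^{K-1}$. By Jensen's inequality and monotonicity, the conditional expectation of $C(h_p(\hat\vt))$ is at least $C((g_vU_v^{K-1})_v)$. Now use $U_v\ge I_v/M$ and average.
\end{proof}

\begin{theorem}\label{th:alg}
For fixed $K,d,\eps$, Algorithm 1 runs in polynomial time. For every assignment $\vt^*$ and all patterns $g_p\le h_p(\vt^*)$,
\[
\E\,F(\hat\vt)\ \ge\ \Phi(\vt^*)+\sum_p\lambda_p\big(\CK(g_p)-\eps C(g_p)\big).
\]
\end{theorem}
\begin{proof}
The program~\eqref{eq:lp} has polynomial size. By Claims~\ref{cl:marg} and~\ref{cl:clique}, $\E F(\hat\vt)$ is at least its optimum. The assignment $\vt^*$ and the patterns $g_p$ define a feasible 0--1 point. Apply Claim~\ref{cl:disc} to its value.
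\end{proof}

For fixed $R$ we take $d=R$ and $g_p=h_p(\vt^*)$, and obtain the ratio $\rho_K(C)-\eps$. For {\sc max} potentials $d=1$ gives the same ratio with no bound on $R$. For general $C$ and unbounded $R$, keeping the $d$ largest entries of each histogram costs at most $\omega(1/d)\sum_p\lambda_p$.

The proof used only that $C$ is non-negative, convex and non-decreasing. Each clique may therefore have its own potential, and the potential may treat values differently. The scores $\phi_i$ in Theorem~\ref{th:alg} may have either sign.

\subsection{Tightness}

We reduce from \emph{label cover}. An instance is a simple biregular bipartite graph on $\cU\cup\cW$, with a surjection $\pi_{uw}:\Sigma_\cU\to\Sigma_\cW$ for each edge. A labeling $\sigma$ satisfies the edge $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. The \emph{value} is the largest fraction of edges satisfied by a labeling. For every $\gamma>0$ there are fixed alphabets and a polynomial-time reduction from 3SAT that gives value $1$ on satisfiable formulas and value at most $\gamma$ on unsatisfiable ones~\cite{almss,raz,feige}. Replacing each $u\in\cU$ by several copies preserves the value. So we can make the degree $D$ of the vertices of $\cW$ as large as we wish.

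Given lists $L_u\subseteq\Sigma_\cU$, say that neighbors $u,u'$ of $w$ \emph{collide} if $\pi_{uw}(L_u)\cap\pi_{u'w}(L_{u'})\neq\emptyset$. The following fact is standard.

\begin{claim}\label{cl:collide}
Suppose the value is at most $\gamma$ and all lists have size at most $\Lambda$. Then two independent random neighbors of a random $w$ collide with probability at most $\Lambda^2\gamma$.
\end{claim}
\begin{proof}
Label each $u$ by a random member of $L_u$. Label each $w$ by choosing a random neighbor $u'$ and projecting a fresh random member of $L_{u'}$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the collision probability divided by $\Lambda^2$.
\end{proof}

We also use Strassen's theorem~\cite{strassen}. If $X,Y$ take values in $[0,1]$ and $\E(X-\theta)_+\le\E(Y-\theta)_+$ for all $\theta\in[0,1]$, then they can be coupled so that $\E[Y\mid X]\ge X$.

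\begin{claim}\label{cl:order}
Let $K\ge2$, $h=(h_1,\ldots,h_m)$ and $\eps>0$, and let $U$ be uniform on $[0,1]$. There is $\eta>0$ with the following property. If a random vector $X\in[0,1]^m$ satisfies
\begin{equation}\label{eq:order}
\E(X_c-\theta)_+\le\E(U^{K-1}-\theta)_++\eta\qquad\text{for all $c$ and all $\theta\in[0,1]$},
\end{equation}
then $\E\,C((h_cX_c)_c)\le\CK(h)+\eps$.
\end{claim}
\begin{proof}
Otherwise take counterexamples with $\eta\to0$ and pass to a weakly convergent subsequence. The limit $X$ satisfies~\eqref{eq:order} with $\eta=0$ and has $\E\,C((h_cX_c)_c)\ge\CK(h)+\eps$. Given $X$, draw each $Y_c$ from the conditional distribution that Strassen's theorem provides for $X_c$. Then $Y_c$ is distributed as $U^{K-1}$, and $\E[Y_c\mid X]\ge X_c$. Monotonicity and Jensen's inequality give $\E\,C((h_cX_c)_c)\le\E\,C((h_cY_c)_c)\le\CK(h)$, a contradiction.
\end{proof}

\begin{theorem}\label{th:hard}
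Let $C$ be convex associative, $K\ge2$, $h$ a rational histogram and $\eps>0$. There are a constant $R$ and a polynomial-time reduction from 3SAT to collective inference, with all $\phi_i=0$ and $\sum_p\lambda_p=1$, such that:
\begin{enumerate}
\item If the formula is satisfiable, some assignment gives every clique the histogram $h$, up to renaming values, and so has score $C(h)$.
\item If it is unsatisfiable, every assignment has score at most $\CK(h)+2\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h_1,\ldots,h_m$ be the non-zero entries of $h$, and call their indices \emph{colors}. Take $\eta$ from Claim~\ref{cl:order} and $\delta>0$ with $\omega(\delta)\le\eps$. Choose $\gamma$ and $D\ge K$ so that
\[
\eta_0:=K^3\gamma/\delta^2+(K+1)K^2/D\le\eta .
\]

There is one property of weight $1/|\cU|$ for each $u\in\cU$, with range $\{1,\ldots,m\}\times\Sigma_\cU$. For each $w\in\cW$, each sequence $u_1,\ldots,u_K$ of distinct neighbors of $w$, and each color $c$, create a number of identical instances proportional to $h_c$. These instances have the properties $u_1,\ldots,u_K$. Their tuples are
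\[
\big((c,a_1),\ldots,(c,a_K)\big)\quad\text{with}\quad\pi_{u_1w}(a_1)=\cdots=\pi_{u_Kw}(a_K).
\]
Such tuples exist by surjectivity. All cliques have the same size, and a fraction $h_c$ of each clique has color $c$.

If $\sigma$ satisfies every edge, let every instance choose $a_j=\sigma(u_j)$. This proves the first statement.

Now suppose the value is at most $\gamma$, and fix an assignment. Let $q_{uc}(a)$ be the fraction of the color-$c$ members of clique $u$ that take the value $(c,a)$. Put
\[
L_{uc}=\{a:q_{uc}(a)\ge\delta\},\qquad x_{uc}=\sum_{a\in L_{uc}}q_{uc}(a).
\]
The histogram of clique $u$ has entries $h_cq_{uc}(a)$. Zeroing the entries with $a\notin L_{uc}$ changes its potential by at most $\omega(\delta)$. What remains is a convex combination of vectors that put the mass $h_cx_{uc}$ on a single value of each color $c$. By convexity and symmetry, the score is at most
\begin{equation}\label{eq:merge}
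\E_u\,C((h_cx_{uc})_c)+\eps .
\end{equation}

Fix a color $c$ and a set $S\subseteq\cU$ of size $\mu|\cU|$. For a random instance of color $c$, let $Z$ count the positions $j$ with $u_j\in S$ and $a_j\in L_{u_jc}$. Then $\E Z=K\,\E_u[x_{uc}\mathbf 1_S(u)]$. If $Z\ge2$, two of the $u_j$ collide with respect to the lists $L_{uc}$, which have size at most $1/\delta$. Hence
\[
Z\le\mathbf 1[\text{some }u_j\in S]+K\cdot\mathbf 1[\text{some two }u_j\text{ collide}].
\]
The right side depends only on $(w,u_1,\ldots,u_K)$. Drawing the $u_j$ independently instead changes its expectation by at most $(K+1)K^2/D$. Let $\mu_w$ be the fraction of neighbors of $w$ in $S$. Independent neighbors all miss $S$ with probability $\E_w(1-\mu_w)^K\ge(1-\mu)^K$. With Claim~\ref{cl:collide}, this gives $\E Z\le1-(1-\mu)^K+\eta_0$. Therefore
\[
\E_u[x_{uc}\mathbf 1_S(u)]\le\int_{1-\mu}^1y^{K-1}\,dy+\eta .
\]
Taking $S=\{u:x_{uc}>\theta\}$ yields
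\[
\E_u(x_{uc}-\theta)_+\le\int_{1-\mu}^1(y^{K-1}-\theta)\,dy+\eta\le\E(U^{K-1}-\theta)_++\eta .
\]
So Claim~\ref{cl:order} applies to the vector $(x_{uc})_c$ with $u$ random, and~\eqref{eq:merge} is at most $\CK(h)+2\eps$.
\end{proof}

Theorems~\ref{th:alg} and~\ref{th:hard} and Claim~\ref{cl:rho} together give our main result.

\begin{theorem}\label{th:main}
For every $K\ge2$ and every convex associative potential $C$, the threshold of collective inference for bounded ranges is $\rho_K(C)$. For {\sc sum} and {\sc max} potentials it is positive if and only if $f$ is doubling.
\end{theorem}

The hard instances are of a familiar kind. Each is a sentence of $K$ words $u_1,\ldots,u_K$, and its tuples are described by constraints on single labels and on adjacent pairs. Property $u$ is the label of the word $u$. So Theorem~\ref{th:hard} already holds for the repeated-word model of~\cite{sutton}, if a chain may forbid labels and transitions.

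\section{Properties with Unbounded Ranges}\label{sec:large}

When $R$ grows with the input, a clique can earn its whole score from many rare values. The additive error that follows Theorem~\ref{th:alg} then matters. We show that this lowers the threshold for the power potentials $C(h)=\sum_vh_v^\alpha$, $\alpha>1$, to exactly $1/(\alpha K)$. For $K=1$ and zero MRF scores, this is essentially a theorem of Cardinal and Dumeunier~\cite{cd}. It does not conflict with the $\frac{13}{15}$ bound of~\cite{gsd}, which assumes that every member of the clique can take every value.

\begin{theorem}\label{th:poisson}
For power potentials and arbitrary $R$, there is an algorithm with expected polynomial running time such that, for every $\vt^*$,
\[
\E\,F(\hat\vt)\ge\Phi(\vt^*)+\Big(\frac1{\alpha K}-\eps\Big)\sum_p\lambda_pC(h_p(\vt^*)).
\]
\end{theorem}
\begin{proof}
Keep the distributions $\xi_i$. For $1\le m\le n_p$, let $z_{pvm}$ stand for value $v$ having count $m$ in clique $p$, and let $z_{pvmi}$ stand for $i$ being one of these $m$ members. Maximize
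\[
\sum_{i,t}\phi_i(t)\xi_{it}+\frac1{\alpha K}\sum_{p,v,m}\lambda_p(m/n_p)^\alpha z_{pvm}
\]
subject to $0\le z_{pvmi}\le z_{pvm}$, $\sum_iz_{pvmi}=mz_{pvm}$ and $\sum_mz_{pvmi}=\sum_{t:t_p=v}\xi_{it}$. Every assignment gives a feasible point. The $\eps$ only accounts for irrational coefficients.

Run an independent Poisson process of rate $z_{pvm}$ for each triple $(p,v,m)$. At each arrival, propose $(p,v)$ to each $i\in\cD_p$ with probability $z_{pvmi}/z_{pvm}$. An instance accepts its first proposal and completes its tuple as in Algorithm 1.

Instance $i$ receives the proposal $(p,v)$ at rate $\sum_{t:t_p=v}\xi_{it}$. Hence $\hat t_i$ has distribution $\xi_i$, and $i$ receives proposals at a total rate between $1$ and $K$. The total arrival rate is at most $\sum_pn_p$, so the process ends in expected polynomial time.

An arrival of type $(p,v,m)$ at time $\tau$ is accepted by at least $me^{-K\tau}$ instances in expectation. The function $x^\alpha$ is superadditive, so we may score the accepting groups separately. By Jensen's inequality,
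\[
\E\,C(h_p(\hat\vt))\ge\sum_{v,m}z_{pvm}\int_0^\infty\Big(\frac{me^{-K\tau}}{n_p}\Big)^\alpha d\tau=\frac1{\alpha K}\sum_{v,m}z_{pvm}(m/n_p)^\alpha.\qedhere
\]
\end{proof}

The matching bound holds in the domain adaptation setting of~\cite{gsd}, where a few properties apply to all instances.

\begin{theorem}
For power potentials with unbounded ranges, the ratio $\frac1{\alpha K}+\eps$ is NP-hard for every $\eps>0$, even with only $K$ cliques.
\end{theorem}
\begin{proof}
Fix a large integer $m$, then a small $\delta$, then a small $\gamma$. An instance consists of a vertex $w\in\cW$, neighbors $u_{p\ell}$ of $w$ for $p\le K$ and $\ell\le m$ (repeats allowed), and functions $\chi_p:\Sigma_\cW\to\{1,\ldots,m\}$ for $p\le K$. We create all such instances. To form a tuple, choose $b\in\Sigma_\cW$ and, for each $p$, a value $t_p=(u,a)$ with $u=u_{p,\chi_p(b)}$ and $\pi_{uw}(a)=b$. Let $\phi_i=0$ and $\lambda_p=1$.

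If $\sigma$ satisfies all edges, choose $b=\sigma(w)$ and $a=\sigma(u)$. Each histogram is then uniform on $|\cU|$ values, so $|\cU|^{\alpha-1}F=K$.

Now suppose the value is at most $\gamma$, and fix an assignment. Let $y_{pua}$ be $|\cU|$ times the entry of $h_p$ at $(u,a)$. Then $\sum_ay_{pua}\le m$ and $\sum_{p,u,a}y_{pua}=K|\cU|$. Call $(p,u,a)$ \emph{heavy} if $y_{pua}\ge\delta$, and let $L_u$ contain every $a$ for which some $(p,u,a)$ is heavy. Then $|L_u|\le Km/\delta$. Call an instance \emph{clean} if no two of its $Km$ positions collide. By Claim~\ref{cl:collide}, all but a fraction $\gamma'=(Km)^4\gamma/\delta^2$ of the instances are clean. A clean instance uses at most one heavy triple.

Let $S$ be a set of $\mu|\cU|$ heavy triples. Given $w$ and the $u_{p\ell}$, let $Z$ count the triples $(p,\ell,a)$ with $(p,u_{p\ell},a)\in S$, so that $\E Z=m\mu$. The instance can use a member of $S$ only if $\chi_p(\pi_{u_{p\ell}w}(a))=\ell$ for one of these triples. For clean instances, each of these $Z$ events has probability $1/m$ over the choice of the $\chi_p$, and distinct events concern distinct entries of the $\chi_p$. Put $\beta=-m\ln(1-1/m)$. By concavity,
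\[
\frac1{|\cU|}\sum_Sy_{pua}\le\E\big[1-(1-1/m)^Z\big]+K\gamma'\le1-e^{-\beta\mu}+K\gamma'.
\]
For $\theta\ge\delta$, taking $S=\{(p,u,a):y_{pua}>\theta\}$ gives
\[
\frac1{|\cU|}\sum_{p,u,a}(y_{pua}-\theta)_+\le\int_0^\infty(\beta e^{-\beta x}-\theta)_+\,dx+K\gamma'.
\]
For $\theta<\delta$ the left side is at most $K$, and for $\theta>m$ it is zero. Since $y^\alpha=\alpha(\alpha-1)\int_0^\infty\theta^{\alpha-2}(y-\theta)_+\,d\theta$, integration gives
\[
|\cU|^{\alpha-1}F=\frac1{|\cU|}\sum_{p,u,a}y_{pua}^\alpha\le\frac{\beta^{\alpha-1}}\alpha+\alpha K\delta^{\alpha-1}+\alpha Km^{\alpha-1}\gamma'.
\]
As $\beta\to1$ when $m\to\infty$, the right side can be made arbitrarily close to $1/\alpha$.
\end{proof}

\section{Collective Labeling with Overlapping Cliques}\label{sec:overlap}

The loss in $K$ arises because the properties of an instance can be incompatible. We now consider the opposite case. Each instance is a single vertex $j$ with scores $\psi_{jv}\ge0$ for the labels $v\in\{1,\ldots,R\}$. A vertex may lie in any number of cliques, and all of them see its label.

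Each clique $c$ has weight $\lambda_c\ge0$ and a fixed number $n$ of vertices. It carries the {\sc sum} potential
\begin{equation}\label{eq:agree}
\sum_{r=2}^n\beta_r\sum_v\binom{n_v}r\Big/\binom nr,\qquad\beta_r\ge0,\quad\sum_r\beta_r=1.
\end{equation}
The term of order $r$ is the fraction of $r$-subsets of the clique that are unanimous. Order $2$ is the Potts potential up to scaling and a constant, and order $n$ rewards only complete agreement. Define
\[
\kappa_r(s)=\frac s{s+r(1-s)},\qquad\Delta=\max_{0\le s\le1}\Big(s-\sum_r\beta_r\kappa_r(s)\Big).
\]
The function $s-\kappa_r(s)$ is concave. It has its maximum $\frac{\sqrt r-1}{\sqrt r+1}$ at $s_r^*=\frac{\sqrt r}{\sqrt r+1}$. We show that the threshold is $1/(1+\Delta)$, which for a single order $r$ equals $\frac12+\frac1{2\sqrt r}$.

\subsection{The Algorithm}

As in~\cite{lrs}, we return the better of a constant labeling and the rounding of~\cite{kt}.

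\begin{theorem}
For the potential~\eqref{eq:agree}, the ratio $1/(1+\Delta)$ is achievable in expected polynomial time.
\end{theorem}
\begin{proof}
Let $x_j$ be a distribution on labels for each vertex $j$. For a set $J$ of vertices put $s_J=\sum_v\min_{j\in J}x_{jv}$, and let $s_{cr}$ be the average of $s_J$ over the $r$-subsets of $c$. Maximize $\sum\psi_{jv}x_{jv}+\sum_{c,r}\lambda_c\beta_rs_{cr}$ by linear programming. The optimum, LP, is at least the best score.

Repeatedly draw a uniform label $v$ and a uniform $\theta\in[0,1]$, and give $v$ to every unlabeled $j$ with $x_{jv}\ge\theta$. Vertex $j$ receives $v$ with probability $x_{jv}$. The first draw that labels a member of an $r$-set $J$ labels all of $J$ with probability $s_J/\sum_v\max_{j\in J}x_{jv}$. The denominator is at most $s_J+r(1-s_J)$, and $\kappa_r$ is convex. So clique $c$ loses at most $\lambda_c\sum_r\beta_r(s_{cr}-\kappa_r(s_{cr}))$ in expectation.

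As $r$ grows, $s_{cr}$ does not increase, while $s_r^*$ increases. The closed intervals with endpoints $s_{cr}$ and $s^*_r$ therefore meet pairwise, and so have a common point $s$. Replacing each $s_{cr}$ by $s$ does not decrease the bound on the loss, which is thus at most $\lambda_c\Delta$.

The rounded labeling has expected score at least $\mathrm{LP}-\Delta\sum_c\lambda_c$, and a constant labeling scores at least $\sum_c\lambda_c$. Average the two with weights $\frac1{1+\Delta}$ and $\frac\Delta{1+\Delta}$.
\end{proof}

\subsection{An Agreement Inequality}

Consider $r\ge2$ players and $k$ \emph{slots}. Each slot is independently \emph{shared} with probability $s\in(0,1)$, and is otherwise \emph{private}. A shared slot shows one uniform label from $\{1,\ldots,R\}$ to all players. A private slot shows independent uniform labels. A player sees a vector $z$ of $k$ labels, and is not told which slots are shared. All players follow one randomized rule, with independent coins, to select a slot or abstain.

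Let $P$ be the probability that all players select the same shared slot, and $A$ the probability that all abstain. Let $B$ be the probability that players 1 and 2 select the same private slot.

\begin{theorem}\label{th:agree}
For every rule, $P\le\kappa_r(s)\big(1-A+\binom r2B\big)$.
\end{theorem}

Selecting the smallest label attains equality in the limit $k\to\infty$, $R/k^2\to\infty$. The optimality of this MinHash rule for two players who must choose from their own sets is due to Bavarian et al.~\cite{bavarian}. Angel and Spinka~\cite{as} observed that $\kappa_r$ is achievable for $r$ players. Our proof needs to handle abstention as well as more players.

\begin{proof}
Let $\Omega_\ell$ be the label of slot $\ell$ if it is shared, and a blank otherwise. The $\Omega_\ell$ are independent, and the players are independent given $\Omega$. Let $q_\ell(v)$ be the probability that a player selects $\ell$, given that $z_\ell=v$ and given $\Omega_{\ell'}$ for all $\ell'\ne\ell$. The key point is that $q_\ell$ does not depend on $\Omega_\ell$. With $v$ uniform, put $I=\sum_\ell\E\,q_\ell(v)^r$. Then
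\begin{equation}\label{eq:palm}
P=sI,\qquad\E_\Omega\sum_{\ell\text{ private}}\E_v\,q_\ell(v)^r=(1-s)I.
\end{equation}

Fix $\Omega$. Let $Q=1-\sum_{\ell\text{ private}}\E_v\,q_\ell(v)$ be the probability that a player selects no private slot. We claim that, for independent uniform $v_1,\ldots,v_r$,
\begin{equation}\label{eq:border}
Q^r+\sum_{\ell\text{ private}}\E\max_{j\le r}q_\ell(v_j)^r\le1 .
\end{equation}
As the rule varies, the array $(q_\ell(v))$ over private slots ranges over a polytope, the one studied in~\cite{border}. The left side of~\eqref{eq:border} is convex on this polytope, so it suffices to check the vertices.

A vertex is the unique maximizer of some linear function $\sum_\ell\E_v[c_\ell(v)q_\ell(v)]$, and we may take the coefficients distinct and non-zero. This function is maximized by the rule that selects the private slot with the largest $c_\ell(z_\ell)$ if that number is positive, and otherwise abstains. For this rule,
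\[
q_\ell(v)=\mathbf 1[c_\ell(v)>0]\cdot\Pr\big[c_{\ell'}(z_{\ell'})<c_\ell(v)\text{ for all private }\ell'\ne\ell\big].
\]
Pool the coefficients seen by $r$ independent players. Then $Q^r$ is the probability that none is positive. The term for $\ell$ in~\eqref{eq:border} is the probability that the largest is positive and occurs in slot $\ell$. These probabilities sum to one, which proves~\eqref{eq:border}.

For $y_1,\ldots,y_r\in[0,1]$ we have $\max_jy_j^r\ge\sum_jy_j^r-\sum_{j<j'}y_jy_{j'}$. Indeed, if $y_1$ is the largest, then $y_j^r\le y_1y_j$ for each $j>1$. Substitute this in~\eqref{eq:border}, average over $\Omega$, and use~\eqref{eq:palm}:
\[
\E\,Q^r+\frac{r(1-s)}sP-\binom r2B\le1 .
\]
Finally, $\E\,Q^r$ is the probability that no player selects a private slot, which is at least $P+A$. Rearranging gives the theorem.
\end{proof}

\subsection{Tightness}

A \emph{unique game} is a label cover instance, not necessarily regular, in which every $\pi_{uw}$ is a permutation of $\{1,\ldots,L\}$. The Unique Games Conjecture~\cite{khot} states that for every $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$. A proof has been announced in~\cite{openai}. We use the statement as a hypothesis, and only in this subsection.

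For $G:\{1,\ldots,k\}^L\to[0,1]$, let $\mathrm{Stab}_\varrho(G)=\E\,G(\tau)G(\tau')$. Here $\tau$ is uniform, and $\tau'$ keeps each coordinate with probability $\varrho$ and otherwise resamples it. The low-degree influences $\mathrm{Inf}_a^{\le d}(G)$ are convex in $G$, lie in $[0,1]$, and sum over $a$ to at most $d$. We use the following form of the Majority Is Stablest theorem. For all $k$, $0<\varrho<1$ and $\eps'>0$ there are $d$ and $\zeta>0$, independent of $L$, such that
\begin{equation}\label{eq:moo}
\max_a\mathrm{Inf}_a^{\le d}(G)\le\zeta\quad\Longrightarrow\quad\mathrm{Stab}_\varrho(G)\le(\E G)^{2/(1+\varrho)}+\eps'.
\end{equation}
This is~\cite[Theorem 4.4]{moo} together with the hypercontractive bound on Gaussian noise stability. We decode influential coordinates as in~\cite{kkmo}.

\begin{theorem}
Assume the Unique Games Conjecture. For every potential~\eqref{eq:agree} and every $\rho>1/(1+\Delta)$, there is an $R$ for which the ratio $\rho$ is NP-hard.
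\end{theorem}
\begin{proof}
Let $\eps$ be small. Constants in $O(\eps)$ depend only on $n$. Choose a rational $s\in(0,1)$ such that $\bar\kappa=\sum_r\beta_r\kappa_r(s)$ satisfies $s-\bar\kappa\ge\Delta-\eps$. Put $\varrho=(1-\eps)^2$. Choose $k_0$ with $k_0^{-(1-\varrho)/(1+\varrho)}\le\eps$. Choose $k$ so that at least $k_0$ slots are private with probability at least $1-\eps$. Take $R\ge(nk)^2/\eps$. Take $d,\zeta$ from~\eqref{eq:moo} with $\eps'=\eps/k$, and $\gamma\le\eps\min(1,\zeta^2/(4kd))$.

\paragraph{Construction.}
A vertex is a triple $(u,z,\tau)$, where $u\in\cU$, $z$ gives each slot a label, and $\tau$ maps $\{1,\ldots,L\}$ to the slots. Triples that differ only by a renumbering of the slots are \emph{the same vertex}. Draw a random clique as follows.
\begin{enumerate}
\item Draw $w\in\cW$ with probability proportional to its degree, and independent neighbors $u_1,\ldots,u_n$ of $w$.
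\item Draw $\tau$ uniformly. Obtain each of $\tau^1,\ldots,\tau^n$ from $\tau$ by resampling every coordinate independently with probability $\eps$.
\item Draw $z^1,\ldots,z^n$ as the views of $n$ players with sharing probability $s$.
\end{enumerate}
The $j$th vertex of the clique is $(u_j,z^j,\tau^j\circ\pi_{u_jw})$, and the weight of a clique is its probability. A vertex scores $1-\bar\kappa$ times its probability of being drawn first if its label occurs in its $z$, and zero otherwise.

With probability $1-O(\eps)$ some slot is private and all independently drawn labels are distinct, in which case the $n$ vertices are distinct. Deleting the cliques with a repeated vertex thus changes every score by $O(\eps)$, and we ignore them below.

\paragraph{Case 1: the value is at least $1-\gamma$.}
Let $\sigma$ attain the value, and label $(u,z,\tau)$ by $z_{\tau(\sigma(u))}$. This does not depend on the numbering of the slots, and it collects all vertex scores. A clique is unanimous if its $n$ edges are satisfied, coordinate $\sigma(w)$ is never resampled, and slot $\tau(\sigma(w))$ is shared. The score is at least $1-\bar\kappa+s-O(\eps)\ge1+\Delta-O(\eps)$.

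\paragraph{Case 2: the value is at most $\gamma$.}
Fix a labeling of the vertices. Say that $(u,z,\tau)$ \emph{selects} slot $\ell$ if its label is $z_\ell$ and no other slot shows that label. If it selects no slot, it abstains. Given $(w,\tau)$, the vertices of the random clique are players following a common rule, whose coins are $u_j$ and $\tau^j$. Averaging Theorem~\ref{th:agree} over $(w,\tau)$ gives, for the first $r$ vertices,
\begin{equation}\label{eq:avg}
P_r\le\kappa_r(s)\Big(1-A_r+\binom r2B\Big).
\end{equation}

We show that $B=O(\eps)$. Fix $\Omega$ with $k'\ge k_0$ private slots. For a private slot $\ell$, let $G_{u\ell}(\tau)$ be the probability, over the private labels, that $(u,z,\tau)$ selects $\ell$. Exchanging two private slots preserves both the vertex and the distribution of $(z,\tau)$. So all $k'$ functions $G_{u\ell}$ have the same mean, which is at most $1/k'$. Let $G_{w\ell}(\tau)=\E_u\,G_{u\ell}(\tau\circ\pi_{uw})$, averaged over the neighbors $u$ of $w$. Given $\Omega$ and $w$, the first two vertices select the same private slot with probability
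\[
\sum_{\ell\text{ private}}\mathrm{Stab}_\varrho(G_{w\ell}).
\]
Call $w$ \emph{bad} if $\mathrm{Inf}_a^{\le d}(G_{w\ell})>\zeta$ for some $a$ and $\ell$. If $w$ is not bad, then by~\eqref{eq:moo} the sum is at most $(k')^{1-2/(1+\varrho)}+\eps\le2\eps$.

Label each bad $w$ by such a coordinate $a$. By convexity, at least a fraction $\zeta/2$ of its neighbors $u$ have $\mathrm{Inf}^{\le d}_{\pi_{uw}^{-1}(a)}(G_{u\ell})\ge\zeta/2$. Each $u$ has at most $2kd/\zeta$ coordinates with influence at least $\zeta/2$ on some $G_{u\ell}$. Label $u$ by a random one of them, if any exists. The expected fraction of satisfied edges is at least $\Pr[w\text{ is bad}]\cdot\zeta^2/(4kd)$. Hence $w$ is bad with probability at most $\eps$. Averaging over $\Omega$ gives $B\le4\eps$.

Suppose the first $r$ vertices have the same label. Except with probability $O(\eps)$, all independently drawn labels are distinct and no vertex takes a label shown privately to another vertex. The second assertion holds because a vertex's label is independent of the private labels of the others. Outside this exceptional event, the $r$ vertices either select the same shared slot or all abstain.

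Let $a_0\ge A_r$ be the probability that the first vertex abstains. By~\eqref{eq:avg} and symmetry, any $r$ positions are unanimous with probability at most
\[
P_r+A_r+O(\eps)\le\kappa_r(s)+(1-\kappa_r(s))a_0+O(\eps).
\]
The vertex scores total at most $(1-\bar\kappa)(1-a_0)+O(\eps)$. So the whole score is at most
\[
(1-\bar\kappa)(1-a_0)+\bar\kappa+(1-\bar\kappa)a_0+O(\eps)=1+O(\eps).
\]
Comparing the two cases for small $\eps$ proves the theorem.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We determined the approximation threshold of generalized collective inference with bounded ranges for every convex associative potential. A linear program on the cluster graph, followed by one round of prioritized proposals, attains it. The loss falls entirely on the clique scores. It depends on the number of cliques per instance, and not on the size of the corpus or on the MRF scores. We also found the thresholds for power potentials with unbounded ranges, and for agreement potentials on shared labels.

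\subsection*{Future directions}

Our results do not cover the {\sc majority} potentials of~\cite{gsd}, which need not be convex, or the entropy potential, which is not continuous in the maximum norm. Our lower bounds need large ranges, and better ratios may be possible for small $R$. For shared labels, we do not know whether the rounding of Section~\ref{sec:overlap} is optimal for convex potentials outside the family~\eqref{eq:agree}. Finally, we have run no experiments. It would be useful to compare priority rounding with the decoding of max-product messages on extraction tasks.

\end{document}
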